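# The Exact Cost of Weight Pruning for In-Context Learning: A Rank–Depth Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular values of a Transformer's weights often preserves in-context learning (ICL), especially in deep layers. We determine how much ICL ability can survive. Consider deep linear-attention networks that perform Gaussian linear regression in dimension $d$ from $\alpha d$ demonstrations. Prune the key matrix of layer $l$ to rank $\delta_l d$, and prune the value matrices and nonlinear modules to total rank $o(d)$. We prove that, as $d\to\infty$, the minimum risk over all weights, widths and numbers of heads is given by an explicit scalar recursion in $(\delta_1,\dots,\delta_L)$. The lower bound is uniform in depth, and a cyclic message-passing network attains it.

It follows that pruning the keys of the deepest layers is optimal, and that the best risk for a given total rank solves a delay equation. A second theorem gives the exact optimum when keys are intact and any subset of layers keeps its value matrices. We also show when SVD pruning strictly improves an optimally trained layer.

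## 1 Introduction

Transformers can learn a task from the demonstrations in their prompt. Yao, Hu, Yang and Liu [1] found that this ability is robust to pruning by singular value decomposition (SVD). Removing up to 99.5% of the rank of a deep layer can even raise accuracy, while the same operation on a shallow layer destroys it. They asked why pruning can help (**Q1**), why depth matters (**Q2**), and how to exploit these effects (**Q3**).

Their analysis treats stacked linear attention as implicit gradient descent and bounds the generalization gap from above. Such a bound does not say what risk a pruned network can reach. That requires optimizing a deep network over all weights of prescribed ranks. We solve this problem for in-context linear regression.

**What does pruning cost?** Let $\sigma^2$ be the label noise and put
$$F(e)=\frac{\sigma^2+e}{\alpha+\sigma^2+e}.$$
Suppose the value matrices have low rank and layer $l$ retains a fraction $\delta_l$ of its key rank. Give each of the $d$ coordinates an initial error of $1$. Layer $l$ takes the fraction $\delta_l$ of coordinates that were refreshed longest ago, and resets their error to $F(e)$, where $e$ is the current average error. **Theorem 1** in Section 3.3 shows that the final average is exactly the minimum risk.

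**Where and how should one prune (Q2, Q3)?** Section 3.4 shows that the layers with pruned keys should come last. It also shows that a fixed rank budget is better spread over many layers than spent on a few complete ones. **Theorem 2** reaches the same conclusion about depth for value matrices, by a different mechanism. Section 2 treats **Q1** for a single layer.

### 1.1 Related Works

**Model compression.** Sharma, Ash and Misra [2] discovered that rank reduction can improve language models, and Gromov et al. [3] showed that many deep layers can be removed. Chen, Bruna and Bietti [4] explain gains from truncation in a noisy recall task. Amsel, Yehudai and Bruna [5] separate low-rank from full-rank attention in one layer. Raj and Reddy [14] compute the optimal rank-limited linear attention layer in a Gaussian model. We know of no earlier exact optimum for deep networks under layerwise rank constraints.

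**In-context learning and gradient descent.** The regression model comes from [6, 7]. The optimal single layer performs one preconditioned gradient step [8, 9, 10]. For deeper networks, Ahn et al. [8] identify stationary points within restricted weight families. Bordelon, Letey and Pehlevan [13] derive scaling laws for a reduced deep model. Layers that rewrite the covariates can accelerate convergence [7, 11]. Gatmiry et al. [12] obtain depth lower bounds by counting polynomial degrees, which grow linearly with depth for restricted values and exponentially in general. The factor $3$ in Theorem 2 has the same origin. Our contribution there is the exact risk of every mixed pattern.

**Message passing and oracle lower bounds.** Approximate message passing (AMP) is optimal among first-order methods that use a bounded number of complete matrix–vector products [18, 19]. Pruned networks require a bound for partial products on subspaces of proportional dimension, with growing batches and a growing number of rounds. Our proof uses Gaussian conditioning as in [15] and a change of measure in the spirit of [22]. Its new ingredient is a supermartingale formed by lowering the covariance in the likelihood.

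Sequential and partial AMP updates appear in [20, 21]. We prove that the cyclic schedule is optimal among all adaptive procedures in our query model. The factor of up to two in Corollary 2 parallels the advantage of Gauss–Seidel over Jacobi iteration, and of serial over parallel decoding [23].

## 2 SVD-Based Pruning Can Improve an Optimally Trained Layer

We begin with a motivating calculation. Let $x_i\sim\mathcal N(0,I_d)$ and $y_i=\langle w,x_i\rangle+\sigma\eta_i$, with $\eta_i\sim\mathcal N(0,1)$. The variables $w,x_i,\eta_i$ are independent. Collect the $N$ demonstrations in $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$. The risk of a predictor $f(X,y,x_{N+1})$ is
$$\mathcal R(f)=\mathbb E\,\big(f-\langle w,x_{N+1}\rangle\big)^2 .$$

In this section only, $w\sim\mathcal N(0,\Omega)$, where $\Omega$ has eigenvalues $\omega_i>0$. The standard one-layer model with key matrix $\Gamma$ predicts $\langle x_{N+1},\Gamma X^\top y\rangle/N$.

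**Proposition 1 (The Optimal Clipping Rate of One Layer).** *Let $\Gamma$ minimize the risk on prompts of length $N_0$. Then $\Gamma$ is diagonal in the eigenbasis of $\Omega$, with singular values $s_i\in(0,1)$. On prompts of length $N=N_0/\rho$, deleting a set $I$ of singular components lowers the risk by exactly*
$$\sum_{i\in I}\omega_i s_i\big[(\rho-2)-(\rho-1)s_i\big].$$
*Hence no deletion helps if $\rho\le2$. If $\rho>2$, the best deletion is SVD truncation at the threshold $(\rho-2)/(\rho-1)$.*

See Appendix A.1 for a proof.

**Remark 1 (On Q1).** A layer trained on long prompts uses directions that a short prompt cannot estimate, and these have the smallest singular values. The threshold depends only on the two prompt lengths, so finding it needs no search.

On its own training distribution, an optimal network cannot gain from pruning. We now determine how much it must lose.

## 3 Theoretical Analysis Results

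Section 3.1 defines the networks, and Section 3.2 describes what they can learn about their prompt. Section 3.3 states the main theorems, and Section 3.4 applies them. All proofs are in the Appendix.

### 3.1 Preliminaries

From now on $w\sim\mathcal N(0,I_d/d)$, and $\alpha>0$ and $\sigma\ge0$ are fixed. We write $\Pi_K$ for the orthogonal projection onto a subspace $K$.

**Networks.** Token $i$ starts as $h_i=W_E(x_i,y_i)\in\mathbb R^D$, with $y_{N+1}$ replaced by $0$. The width $D$ and the linear map $W_E$ are arbitrary. Each of the $L$ attention layers performs
$$h_i\leftarrow h_i+\sum_{\text{heads}}\ \sum_{j\le N}W_Vh_j\,\langle W_Kh_j,W_Qh_i\rangle,\qquad i\le N+1 .\tag{1}$$
This is the linear attention of [1], with any number of heads. The *key rank* $r_l$ of layer $l$ is the rank of its stacked key matrices. Its *value rank* is the sum of $\operatorname{rank}W_V$ over its heads, which we assume is nonzero.

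Anywhere in the network we also allow *nonlinear modules of rank $r$*. They act on $H=[h_1,\dots,h_{N+1}]$ by
$$H\leftarrow H+W_{\rm out}\Phi(W_{\rm in}H),\qquad W_{\rm in},\,W_{\rm out}^\top\in\mathbb R^{r\times D}.$$
Here $\Phi$ is any continuous map whose first $N$ output columns ignore the last input column. This covers pruned MLPs. It also covers masked softmax attention with all its matrices pruned.

The prediction is a linear functional of the final $h_{N+1}$. The *side rank* of a network is the sum of all its value ranks and module ranks. For comparison, the gradient-descent constructions of [7, 8] have value rank one in each layer.

**Profiles.** A network has *profile* $\delta\in(0,1]^L$ if $\min\{r_l,d\}\le\lceil\delta_ld\rceil$ for all $l$. Thus $1-\delta_l$ is the clipping rate relative to $d$, and $\delta_l=1$ imposes no constraint.

Put $t_l=\delta_1+\dots+\delta_l$, and start from $e_0=1$ and $m(t)=1$ for $t\le0$. For $l=1,\dots,L$ define
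$$m(t)=m_l:=F(e_{l-1})\quad\text{for }t\in(t_{l-1},t_l],\qquad e_l=\int_{t_l-1}^{t_l}m(t)\,dt .\tag{2}$$
Write $e(\delta)=e_L$. Let $e_*$ be the largest fixed point of $F$ in $[0,1]$. It is the limiting Bayes risk when $N/d\to\alpha$ [24].

### 3.2 The Implicit Queries of a Pruned Network

A *query learner with profile $\delta$* sees $y$, never sees $x_{N+1}$, and accesses $X$ in two ways.

- At any time, it may submit $v\in\mathbb R^d$ and receive $Xv$. We call this a *right query*.
- In round $l=1,\dots,L$, it names a subspace $K_l\subset\mathbb R^d$ of dimension at most $\lceil\delta_ld\rceil$ and a batch of vectors $u\in\mathbb R^N$. It then receives $\Pi_{K_l}X^\top u$ for each of them.

Every choice may be any measurable function of $y$ and the earlier answers. The learner's *size* is $L$ plus the total number of submitted vectors. Its *transcript* consists of $y$ and all answers. It *computes* a predictor if that predictor is a function of the transcript and $x_{N+1}$.

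**Lemma 1 (Pruned Networks Are Query Learners).** *A network with profile $\delta$ and side rank $p$ is computed by a query learner with profile $\delta$ and size at most $4p$.*

**Lemma 2 (The Lower Bound for Query Learners).** *For every $\theta>0$ there are $\nu>0$ and $d_0$, depending only on $\alpha,\sigma,\theta$, with the following property. Let $d\ge d_0$ and $N\le\alpha d$, and let $\delta$ be a profile of any length. Every continuous predictor computed by a query learner with profile $\delta$ and size at most $\nu d$ has risk at least $e(\delta)-\theta$.*

See Appendices A.3 and A.4 for proofs.

**Remark 2.** If $u=y-X\hat w$, then $\Pi_{K_l}X^\top u$ is, up to scale, a block of the least-squares gradient. Lemma 2 therefore also applies to block coordinate methods, including those that choose their blocks from the data.

### 3.3 The Exact Risk of Pruned Networks

**Theorem 1 (The Rank–Depth Law).**

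*(a) For every $\theta>0$ there are $\nu>0$ and $d_0$, depending only on $\alpha,\sigma,\theta$, such that for $d\ge d_0$ and $N\le\alpha d$, every network with profile $\delta$ and side rank at most $\nu d$ satisfies*
$$\mathcal R\ \ge\ e(\delta)-\theta .$$
*This holds for every profile, width, number of heads and choice of weights.*

*(b) Fix $\delta\in(0,1]^L$ and let $N=\lfloor\alpha d\rfloor$. There are networks with profile $\delta$, side rank at most $L(L+1)$ and no nonlinear modules such that $\mathcal R\to e(\delta)$ as $d\to\infty$. They have $W_Q=W_K$ in every head.*

See Appendix A.5 for a proof.

**Example 1.** For $\alpha=2$ and $\sigma=0$, recursion (2) gives the following values.

| Profile | $(1)$ | $(\frac12,\frac12)$ | $(\frac12,1)$ | $(1,\frac12)$ | $(1,1)$ |
|---|---|---|---|---|---|
| Minimum risk | $1/3$ | $7/24$ | $1/4$ | $5/21$ | $1/7$ |

Two half-rank layers beat one full layer. Halving the second of two layers costs less than halving the first.

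**Remark 3 (What Theorem 1 says about SVD pruning).** Part (a) applies however the network was trained, pruned or fine-tuned. The networks in part (b) already have the required ranks, so SVD truncation leaves them unchanged. Thus $e(\delta)$ is the best risk available after pruning. Pruning the queries along with the keys costs nothing further.

A value matrix of high rank can rewrite the covariates for later layers. The next theorem gives the exact worth of this ability when the keys are intact. We write $F^{\circ k}$ for the $k$-th iterate of $F$.

**Theorem 2 (Every Pattern of Value Pruning).** *Fix $L$ and $J\subset\{1,\dots,L\}$, and let $N=\lfloor\alpha d\rfloor$. Consider sequences of $L$-layer networks with arbitrary keys and queries such that:*

- *the layers in $J$ have arbitrary value matrices and a bounded number of heads;*
- *the other value ranks and all module ranks sum to $o(d)$.*

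*Put*
$$k=\sum_{l=1}^L3^{\,|J\cap\{1,\dots,l-1\}|}.$$
*Every such sequence has $\liminf_{d\to\infty}\mathcal R\ge F^{\circ k}(1)$, and some such sequence has $\mathcal R\to F^{\circ k}(1)$.*

See Appendix A.6 for a proof.

### 3.4 Applications of the Exact Risk

**Corollary 1 (Prune the Deepest Layers).** *Suppose that in $\delta$ some entry equal to $1$ follows an entry below $1$. Move all entries equal to $1$ to the front, keeping the order of the others. Then $e(\delta)$ strictly decreases.*

**Remark 4 (On Q2).** For keys, the cause is the concavity of $F$. A pruned layer leaves the coordinates unevenly estimated, and by Jensen's inequality this is best postponed.

For values, the cause is that each intact layer triples the contribution of every later layer. If only layer $l$ has its values pruned, Theorem 2 gives
$$k=\tfrac12\big(3^{L-1}-1\big)+3^{l-1}.$$
Pruning the last layer is free, while pruning the first divides $k$ by about three.

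We turn to **Q3** and ask how to spend a total key rank of $Td$. Let $\mathcal E:[0,\infty)\to[0,1]$ be the unique continuous solution of
$$\mathcal E(T)=(1-T)_++\int_{(T-1)_+}^{T}F(\mathcal E(t))\,dt .\tag{3}$$

**Corollary 2 (The Optimal Use of a Rank Budget).** *Let $N=\lfloor\alpha d\rfloor$ and $T>0$.*

*(a) Among sequences of networks of any depth with side rank $o(d)$ and $\sum_lr_l\le Td$, the smallest limiting risk is $\mathcal E(T)$.*

*(b) Suppose $(\alpha,\sigma)\ne(1,0)$, so that $q=F'(e_*)<1$. Let $\lambda>0$ solve $q(e^\lambda-1)=\lambda$. As $T\to\infty$ through the integers,*
$$\mathcal E(T)-e_*=e^{-\lambda T+o(T)},\qquad F^{\circ T}(1)-e_*=q^{\,T+o(T)}.$$
*Moreover $1<\lambda/\log(1/q)<2$, and this ratio tends to $2$ as $q\to1$.*

See Appendix A.7 for proofs of both corollaries.

**Remark 5 (Pruning ranks or dropping layers).** Yao et al. ask what happens if a layer is dropped entirely. Keeping $T$ layers with complete keys gives risk $F^{\circ T}(1)$. Spreading the same key rank over many layers gives $\mathcal E(T)$. At high accuracy the second choice needs strictly less rank, and the saving can approach one half.

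## 4 Conclusion and Limitation

We determined the minimum ICL risk of deep linear-attention networks for every key-rank profile with low-rank values, and for every pattern of value pruning with intact keys. In both settings the deepest layers are the best ones to prune.

The results have four limits. (i) Layers of proportional rank must use linear attention, since softmax and MLP blocks are covered only at low rank. (ii) The data are Gaussian, and the deep results assume an isotropic task prior. (iii) The exact risk remains open when keys and values both retain a constant fraction of their rank. (iv) The depth comparisons concern the best pruned network rather than a given checkpoint, and we prove a gain from pruning only for one layer.

## A Omitted Proofs

### A.1 Proof of Proposition 1

Given $w$, the vector $x_iy_i$ has mean $w$ and covariance $(\|w\|^2+\sigma^2)I+ww^\top$. With $\tau=\operatorname{tr}\Omega+\sigma^2$, the risk is therefore
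$$\operatorname{tr}\big((I-\Gamma)\Omega(I-\Gamma)^\top\big)+\tfrac1N\operatorname{tr}\big(\Gamma(\Omega+\tau I)\Gamma^\top\big).$$
At length $N_0$, the unique minimizer is $\Gamma=\Omega\big(\Omega+(\Omega+\tau I)/N_0\big)^{-1}$. Its singular values satisfy $(\omega_i+\tau)/N_0=\omega_i(1-s_i)/s_i$.

At length $N$, component $i$ contributes $\omega_i[(1-s_i)^2+\rho s_i(1-s_i)]$ if kept and $\omega_i$ if deleted. Subtracting gives the formula. Its bracket equals $\rho(1-s_i)-(2-s_i)$, which is negative when $\rho\le2$. ∎

### A.2 Properties of the Recursion

On $[0,1]$, the map $F$ is strictly increasing, strictly concave and $(1/\alpha)$-Lipschitz. Also $F(0)\ge0$ and $F(1)<1$. By induction, $e_l$ and $m_l$ are positive and lie in $[e_*,1]$.

**Monotonicity.** Set $m_0=1$, so that $m_1<m_0$. Suppose $m_0>\dots>m_l$. Since $\delta_l\le1$,
$$e_l-e_{l-1}=\int_{t_{l-1}}^{t_l}\big(m(t)-m(t-1)\big)\,dt<0 .$$
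Hence $m_{l+1}<m_l$. Both sequences are thus strictly decreasing.

**Stability.** For every sufficiently small $\theta>0$ there is $\gamma\in(0,\theta]$ such that
$$F\big((e-\theta)_+\big)\ge F(e)-\theta+\gamma\qquad\text{for all }e\in[e_*,1].\tag{4}$$
To see this, let $G(e)=e-F(e)$. It is strictly convex, with $G(0)\le0=G(e_*)$. For $e\ge\theta$, inequality (4) says that $G(e)-G(e-\theta)\ge\gamma$, and the left side increases with $e$.

If $e_*>0$, take $\theta<e_*$ and $\gamma=-G(e_*-\theta)>0$. If $e_*=0$, take $\gamma=G(\theta)>0$. In that case (4) also holds for $e<\theta$, because $F(e)\le F(\theta)=\theta-\gamma$. In both cases $\gamma\le\theta$, since $F$ is increasing.

### A.3 Proof of Lemma 1

Write $W_E(x,y)=Bx+cy$. We maintain a decomposition $h_i=Bx_i+g_i$. The learner knows $g_1,\dots,g_N$, and it knows $g_{N+1}$ as a function of $x_{N+1}$. This holds at the input.

For attention layer $l$, let $K_l$ be the row space of the stacked matrices $W_KB$. Its dimension is at most $\min\{r_l,d\}$. Split each $W_V$ into $\operatorname{rank}W_V$ terms $ov^\top$, and process all terms of the layer together.

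1. The right query $B^\top v$ gives the vector $u=(\langle v,h_j\rangle)_{j\le N}$.
2. Submitting $u$ in round $l$ gives $\kappa=\sum_ju_jW_Kh_j=W_KBX^\top u+\sum_ju_jW_Kg_j$.
3. The term adds $o\,\big(\langle B^\top W_Q^\top\kappa,x_i\rangle+\langle W_Q^\top\kappa,g_i\rangle\big)$ to token $i$. One more right query gives this for all $i\le N$. For $i=N+1$ it is a known function of $x_{N+1}$.

For a module of rank $r$, the learner obtains $W_{\rm in}h_1,\dots,W_{\rm in}h_N$ with $r$ right queries. These determine the first $N$ output columns, and they determine the last one as a function of $x_{N+1}$.

The learner submits at most $3p$ vectors in $L\le p$ rounds. ∎

### A.4 Proof of Lemma 2

For subspaces $U\subset\mathbb R^N$ and $V\subset\mathbb R^d$, let $U\otimes V$ be the span of the matrices $uv^\top$ with $u\in U$ and $v\in V$. Matrices carry the Frobenius inner product.

A *measurement process* is a finite chain of subspaces $\{0\}=\mathcal M_0\subset\mathcal M_1\subset\cdots$ of $\mathbb R^{N\times d}$. Put $\hat X_s=\Pi_{\mathcal M_s}X$. Each $\mathcal M_{s+1}$ must be a measurable function of $\mathcal T_s=(y,\hat X_1,\dots,\hat X_s)$.

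A query learner is such a process. A right query $v$ adds $\mathbb R^N\otimes v$, and a vector $u$ submitted in round $l$ adds $u\otimes K_l$. By inserting empty stages, we may assume that each round occurs at a fixed stage.

The next lemma is the main step. Suppose the directions in $E$ have been probed only with vectors chosen by stage $a$. Then the component of $w$ in $E$ is bounded below in terms of the learner's error *at stage $a$*, whatever happened afterwards.

**Lemma 3.** *Let $\sigma>0$ and fix stages $a\le b$. Let the subspaces $U\subset\mathbb R^N$ and $V\subset\mathbb R^d$ be determined by $\mathcal T_a$, and let $E\subset\mathbb R^d$ be determined by $\mathcal T_b$. Suppose that for every input:*

*(i) $\mathbb R^N\otimes V\subset\mathcal M_a\subset\mathbb R^N\otimes V+U\otimes\mathbb R^d$;*

*(ii) $E\perp V$, $\ \hat X_bE=\{0\}$, $\ U\otimes E\subset\mathcal M_b$ and $U^\perp\otimes E\perp\mathcal M_b$.*

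*Put $v(w)=\sigma^2+\operatorname{dist}(w,V)^2$. For constants $v_0>0$, $\beta\ge d+N/v_0$ and $\varepsilon\ge2/d$,*
$$\mathbb P\Big(\|\Pi_Ew\|^2\le\frac{\dim E}{\beta}-\varepsilon\ \text{ and }\ v(w)\ge v_0\Big)\le5e^{-\varepsilon^2d/4}.$$
*If $a=0$ and $U=\{0\}$, the bound holds with $\beta=d$ and without the condition on $v(w)$.*

*Proof.* Let $\pi$ be the prior density of $w$, and let $\varphi(\cdot\,;C)$ be the density of $\mathcal N(0,C)$.

**Step 1: the likelihood.** Let $\mathbb Q$ be the product of Lebesgue measure for $y$ and the standard Gaussian law for $X$. Under $\mathbb Q$ and given $\mathcal T_s$, the matrix $X-\hat X_s$ is standard Gaussian on $\mathcal M_s^\perp$. This follows by induction on $s$, because each new subspace is determined by the past.

Define the symmetric matrix $C_s(w)$ by
$$u^\top C_s(w)u=\sigma^2\|u\|^2+\|\Pi_{\mathcal M_s^\perp}(uw^\top)\|_F^2,$$
and put $\Lambda_s(w)=\varphi(y-\hat X_sw;C_s(w))$. The true law of $(w,X,y)$ is $\pi(w)\,\varphi(y-Xw;\sigma^2I)\,dw\,d\mathbb Q$. Integrating out $X-\hat X_s$ gives
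$$\mathbb P(\mathcal A)=\mathbb E_{\mathbb Q}\int\mathbf 1_{\mathcal A}\,\pi(w)\Lambda_s(w)\,dw\tag{5}$$
for every event $\mathcal A$ determined by $(\mathcal T_s,w)$.

**Step 2: a supermartingale.** For $s\ge a$, define
$$\Lambda_s^-(w)=\varphi\big(y-\hat X_sw;\ C_s(w)-\varepsilon\Pi_{U^\perp}\big)$$
if this covariance is positive definite, and $\Lambda_s^-(w)=0$ otherwise.

Fix $w$. The matrix $C_{s+1}(w)\preceq C_s(w)$ is determined by $\mathcal T_s$. Under $\mathbb Q$ and given $\mathcal T_s$,
$$(\hat X_{s+1}-\hat X_s)w\sim\mathcal N\big(0,\ C_s(w)-C_{s+1}(w)\big).$$
If $C_{s+1}(w)-\varepsilon\Pi_{U^\perp}\succ0$, Gaussian convolution gives $\mathbb E_{\mathbb Q}[\Lambda_{s+1}^-(w)\mid\mathcal T_s]=\Lambda_s^-(w)$. Otherwise the left side is zero. So $\Lambda_s^-(w)$ is a supermartingale.

**Step 3: enlarging the component in $E$.** Fix $\mathcal T_b$. Write $w=w_0+w_E$ with $w_E=\Pi_Ew$, and put $t=\|w_E\|^2$ and $k=\dim E$.

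By (ii), $\Pi_{\mathcal M_b^\perp}(uw_E^\top)=(\Pi_{U^\perp}u)w_E^\top$. This matrix lies in $\mathcal M_b^\perp$ and is orthogonal to $uw_0^\top$. It is therefore orthogonal to $\Pi_{\mathcal M_b^\perp}(uw_0^\top)$, and so
$$C_b(w)=C_b(w_0)+t\,\Pi_{U^\perp}.$$

For $t>0$ let $w'=w_0+\sqrt{1+\varepsilon/t}\;w_E$. This map is injective and increases $t$ by $\varepsilon$. Since $\hat X_bE=\{0\}$ and $E\perp V$,
$$\Lambda_b(w)=\Lambda_b^-(w'),\qquad\pi(w)=e^{\varepsilon d/2}\pi(w'),\qquad v(w')=v(w)+\varepsilon .$$
Polar coordinates in $E$ give $dw=\big(t/(t+\varepsilon)\big)^{k/2-1}dw'$.

Let $\mathcal A$ be the event in the lemma. On $\mathcal A$ we have $k\ge\varepsilon\beta\ge2$ and $t/(t+\varepsilon)\le1-z$, where $z=\varepsilon\beta/k\le1$. Use $\log(1-z)\le-z-z^2/2$ and $k\le d\le\beta$ to get
$$\Big(\frac t{t+\varepsilon}\Big)^{k/2-1}\le\exp\Big(\frac32-\frac{\varepsilon\beta}2-\frac{\varepsilon^2d}4\Big).$$
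Change variables in (5), and then apply Step 2 between stages $a$ and $b$. The function $v$ is determined by $\mathcal T_a$, so
$$\mathbb P(\mathcal A)\le5e^{-\varepsilon^2d/4}\,e^{-\varepsilon(\beta-d)/2}\int\pi(w')\,\mathbb E_{\mathbb Q}\big[\mathbf 1\{v(w')\ge v_0+\varepsilon\}\,\Lambda_a^-(w')\big]\,dw' .\tag{6}$$

**Step 4: the comparison at stage $a$.** For $u\in U^\perp$, condition (i) gives $\Pi_{\mathcal M_a^\perp}(uw'^\top)=u(\Pi_{V^\perp}w')^\top$. Hence $C_a(w')u=v(w')u$. On the indicator in (6) we therefore have
$$\frac{\Lambda_a^-(w')}{\Lambda_a(w')}\le\Big(\frac{v(w')}{v(w')-\varepsilon}\Big)^{N/2}\le e^{\varepsilon N/(2v_0)}\le e^{\varepsilon(\beta-d)/2}.$$
By (5), $\pi\Lambda_a$ has total mass one. This proves the first claim.

If $a=0$ and $U=\{0\}$, omit the indicator and take $\beta=d$. Then $\Lambda_0^-(w')$ is either zero or a probability density in $y$, so the integral in (6) is at most one. ∎

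*Proof of Lemma 2.* It suffices to prove the bound $e(\delta)-2\theta$ for small $\theta$. Take $\gamma$ from (4) and an integer $M\ge6/\gamma$. Put $\varepsilon=M^{-2}$ and $\nu=\varepsilon/2$, and assume $d\ge2/\varepsilon$.

First suppose that the labels have a noise level $\sigma'>0$ with $\sigma'\ge\sigma$. The map $F$ and recursion (2) are still defined with $\sigma$.

Let $\hat w$ be the posterior mean of $w$ given the transcript, and submit it as one last right query. The size is now at most $\varepsilon d$. Let $U_l$ be the span of the batches of rounds $1,\dots,l$, with $U_0=\{0\}$. Let $V_l$ be the span of the right queries made before round $l+1$, where $V_L$ includes all of them. The test input is independent of $w$ and the transcript, so
$$\mathcal R\ge\mathbb E\|w-\hat w\|^2\ge\mathbb E\operatorname{dist}(w,V_L)^2 .\tag{7}$$

We show by induction that, outside the exceptional events of Lemma 3,
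$$\operatorname{dist}(w,V_l)^2\ge e_l-\theta\qquad(0\le l\le L).\tag{8}$$

**Grouping the rounds.** Fix $l$. Group the rounds $j\le l$ by the value of $\lceil Mm_j\rceil$. This gives $n\le M$ consecutive groups, with endpoints $0=i_0<i_1<\dots<i_n=l$. For $l=0$ we have $n=0$. Define nested subspaces by $R_0=\mathbb R^d$, $R_{n+1}=V_l$ and
$$R_c=V_l+\sum_{i_{c-1}<j\le l}K_j\qquad(1\le c\le n).$$

Stop the learner just before round $l+1$, or at its end if $l=L$. Add one further stage $b$ that enlarges the measured space to
$$\mathcal M_b=\mathbb R^N\otimes V_l+\sum_{c=1}^nU_{i_c}\otimes R_c .$$
This space contains everything measured so far. Each matrix in it has rank at most $\dim V_l+\dim U_l\le\varepsilon d$.

For $0\le c\le n$, put
$$E_c=R_c\cap R_{c+1}^\perp\cap\ker\hat X_b,\qquad\Delta_c=(\dim R_c-\dim R_{c+1})/d .$$
The spaces $E_c$ are orthogonal to each other and to $V_l$, and $\dim E_c/d\ge\Delta_c-\varepsilon$.

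**Applying Lemma 3.** Take $U=U_{i_c}$ and $E=E_c$. Clearly $U\otimes E\subset\mathcal M_b$. The space $U^\perp\otimes E$ is orthogonal to the summands $U_{i_{c'}}\otimes R_{c'}$ with $c'\le c$, because $U_{i_{c'}}\subset U$. It is orthogonal to the other summands of $\mathcal M_b$, because $E\perp R_{c+1}$.

For $c=0$, use the last assertion of Lemma 3 with $V=\{0\}$.

For $c\ge1$, let $a$ be the stage just before round $i_c$ is answered, and let $V=V_{i_c-1}$. Conditions (i) and (ii) hold. Take
$$v_0=\sigma^2+(e_{i_c-1}-\theta)_+,\qquad\beta=d\,(1+\alpha/v_0),$$
so that $d/\beta=F\big((e_{i_c-1}-\theta)_+\big)$. The induction hypothesis and $\sigma'\ge\sigma$ give $v(w)\ge v_0$. Outside the exceptional event, therefore,
$$\|\Pi_{E_c}w\|^2\ge F\big((e_{i_c-1}-\theta)_+\big)\frac{\dim E_c}{d}-\varepsilon .$$
If $v_0=0$, this inequality holds trivially.

Write $\mu_c=m_{i_c}$, so that $\mu_0=1$. By (4), for all $0\le c\le n$,
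$$\|\Pi_{E_c}w\|^2\ge(\mu_c-\theta+\gamma)\Delta_c-2\varepsilon .\tag{9}$$

**Summing the blocks.** For $1\le c\le n$ put $D_c=\min\{1,\,t_l-t_{i_{c-1}}\}$. Then $\dim R_c/d\le D_c+\varepsilon$, because $\dim V_l+L\le\varepsilon d$. The $\mu_c$ are decreasing, so summation by parts gives
$$\sum_{c=0}^n\mu_c\Delta_c=1-\sum_{c=1}^n(\mu_{c-1}-\mu_c)\frac{\dim R_c}d-\mu_n\frac{\dim V_l}d\ \ge\ \Big[1-\sum_{c=1}^n(\mu_{c-1}-\mu_c)D_c\Big]-\varepsilon .$$

The bracket is the integral over $(t_l-1,t_l]$ of the function that equals $1$ for $t\le0$ and $\mu_c$ on $(t_{i_{c-1}},t_{i_c}]$. By the choice of groups, this function is at least $m(t)-1/M$. So the bracket is at least $e_l-1/M$.

Now add (9) over $c$, using $\sum_c\Delta_c\le1$ and $\gamma\le\theta$:
$$\operatorname{dist}(w,V_l)^2\ge e_l-\theta+\gamma-\frac1M-(2M+3)\varepsilon\ge e_l-\theta .$$
This proves (8).

We used Lemma 3 at most $(L+1)(M+1)$ times, and $L\le d$. So (8) fails with probability at most $5(d+1)(M+1)e^{-\varepsilon^2d/4}$. For $d\ge d_0$ this is at most $\theta$, and (7) gives $\mathcal R\ge e(\delta)-2\theta$. Taking $\sigma'=\sigma$ settles the case $\sigma>0$.

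**Noiseless labels.** The constants above do not depend on $\sigma'$. Let $\sigma=0$, and let $f$ be a continuous predictor with finite risk. Its truncation $f_A$ to $[-A,A]$ is computed by the same learner. So $f_A$ has risk at least $e(\delta)-2\theta$ at every noise level $\sigma'>0$. Let $\sigma'\to0$ and then $A\to\infty$. Dominated convergence applies to both limits. ∎

### A.5 Proof of Theorem 1

Networks are continuous predictors, so part (a) follows from Lemmas 1 and 2.

For part (b) we use the following linear case of AMP state evolution [15]. The versions with vector-valued iterates and coordinate classes in [16, 17] allow dependence on earlier iterates.

**Fact (State evolution).** *Let $A\in\mathbb R^{N\times d}$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $N/d\to\alpha$. Let $\bar w\sim\mathcal N(0,\frac NdI_d)$ and $\eta\sim\mathcal N(0,I_N)$ be independent of $A$ and of each other. Partition the $d$ coordinates into finitely many classes with positive limiting proportions. Let $P_{lj}$ be diagonal matrices whose entries are fixed constants on each class. Define*
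$$f^l=P_{l0}\bar w+\sum_{j=1}^lP_{lj}\zeta^j,\qquad z^l=\sigma\eta+Af^{l-1}-\sum_{j=1}^{l-1}\frac{\operatorname{tr}P_{l-1,j}}N\,z^j,\qquad\zeta^l=A^\top z^l-f^{l-1}.$$
*For each fixed $l\ge1$, the limit in probability $\tau_l^2=\sigma^2+\lim\|f^{l-1}\|^2/N$ exists. Within each class, the empirical second-moment matrix of the pairs $(\bar w_i,\zeta_i^l)$ converges in probability to $\operatorname{diag}(\alpha,\tau_l^2)$.*

**The estimator.** Place coordinate $i$ at the point $i/d$ of the circle $\mathbb R/\mathbb Z$. Let $I_l$ be the set of coordinates in the arc $(t_{l-1},t_l]$, so that $|I_l|\le\lceil\delta_ld\rceil$. The points $t_0,\dots,t_L$ cut the circle into at most $L+1$ classes. Starting from $\hat w^0=0$, set
$$z^l=y-X\hat w^{l-1}+\sum_{j<l}b_{lj}z^j,\qquad\hat w_i^l=\begin{cases}(1-m_l)\big(\hat w^{l-1}+X^\top z^l/N\big)_i,&i\in I_l,\\ \hat w_i^{l-1},&i\notin I_l.\end{cases}\tag{10}$$
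Here $b_{lj}$ is $(1-m_j)/N$ times the number of coordinates whose last update before step $l$ was at step $j$.

This is the iteration in the Fact with $A=X/\sqrt N$, $\bar w=\sqrt N\,w$ and $f^l=\sqrt N(w-\hat w^l)$. Indeed, a coordinate last updated at step $j$ has $f_i^l=m_j\bar w_i-(1-m_j)\zeta_i^j$. A coordinate never updated has $f_i^l=\bar w_i$.

Assume inductively that $\tau_j^2=\sigma^2+e_{j-1}$ for $j\le l$. On a class last updated at step $j$, the average of $d\,(w_i-\hat w_i^l)^2$ tends to
$$m_j^2+(1-m_j)^2\,\frac{\sigma^2+e_{j-1}}\alpha=m_j .$$
The limiting proportion of coordinates last updated at step $j$ is the length of $(t_{j-1},t_j]\cap(t_l-1,t_l]$. Hence $\|w-\hat w^l\|^2\to e_l$ in probability, which closes the induction.

We also have $\|\hat w^L\|\le C(1+\|A\|_{\rm op})^{2L}(\|w\|+\|\eta\|/\sqrt N)$ with $C$ independent of $d$. The right side has bounded moments of all orders. So $\mathbb E\|w-\hat w^L\|^2\to e(\delta)$.

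**The network.** Each token stores $x_i$ and $y_i$. For each step $l$ and each class $c\subset I_l$, it has one further coordinate, which will hold
$$g_{l,c}(i)=\frac1N\sum_{j\le N}z_j^l\,\langle\Pi_cx_j,\Pi_cx_i\rangle .$$
Here $\Pi_c$ projects onto the coordinates in $c$.

By (10), $\Pi_c\hat w^l$ is a deterministic linear combination of the vectors $\Pi_cX^\top z^j$ with $j\le l$ and $c\subset I_j$. So after $l$ layers, $\langle x_i,\hat w^l\rangle$ is a fixed linear functional of token $i$. For $i\le N$, the same is true of $z_i^{l+1}$.

Layer $l+1$ can therefore compute $g_{l+1,c}$ with one head of the form (1). Its key and query both read $\Pi_cx$, and its value matrix has rank one. The stacked keys have rank $|I_{l+1}|$, and there are at most $L+1$ heads. The readout is $\langle x_{N+1},\hat w^L\rangle$, whose risk is $\mathbb E\|w-\hat w^L\|^2$. ∎

### A.6 Proof of Theorem 2

Put $S=X^\top X$. Define $a_0=k_0=0$ and
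$$k_l=k_{l-1}+2a_{l-1}+1,\qquad a_l=\begin{cases}3a_{l-1}+1,&l\in J,\\a_{l-1},&l\notin J.\end{cases}$$
Then $2a_l+1=3^{|J\cap\{1,\dots,l\}|}$, so $k_L=k$. By induction $a_l\le k_l$.

**Lower bound.** We simulate the network by a query learner of size $o(d)$ that uses $k$ rounds, each with subspace $\mathbb R^d$. The all-ones profile of length $k$ has $e(\delta)=F^{\circ k}(1)$, so Lemma 2 then gives the claim.

After $l$ attention layers we maintain $h_i=Bx_i+Cg_i$ with two properties.

- $B$ is a sum of a bounded number of terms $A_0SA_1\cdots SA_j$, with deterministic $A_0,\dots,A_j$ and $j\le a_l$.
- $C$ has $o(d)$ columns. After $k_l$ rounds and the right queries that follow them, the learner knows $C$ and $g_1,\dots,g_N$. It also knows $g_{N+1}$ as a function of $x_{N+1}$.

Both hold at the input. Write $a=a_l$. Applying $S$ to a batch of known vectors takes right queries followed by one round. So applying $B$ or $B^\top$ takes $a$ rounds and a bounded number of queries per vector.

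For a deterministic vector $v$, the learner can compute $B^\top v$ during the first $a\le k_l$ rounds, alongside its other work. The numbers $\langle v,h_i\rangle$ then cost no further round. This handles the readout. It also handles each module, for which we append $W_{\rm out}$ to $C$ and the outputs of $\Phi$ to the $g_i$.

Now consider a head of layer $l+1$, and put $A=W_K^\top W_Q$. All heads are processed in parallel.

*Case $l+1\notin J$.* Split $W_V$ into rank-one terms $ov^\top$. The vector $u=(\langle v,h_j\rangle)_{j\le N}$ is already known. The term adds $o\,\langle A^\top z,h_i\rangle$ to token $i$, where
$$z=BX^\top u+C\sum_ju_jg_j .$$
Computing $z$ takes $a+1$ rounds, and computing $B^\top A^\top z$ takes $a$ more. A right query then gives the scalars $\langle A^\top z,h_i\rangle$. Append $o$ to $C$ and these scalars to the $g_i$.

*Case $l+1\in J$.* Let $G$ have rows $g_1^\top,\dots,g_N^\top$. Then
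$$\sum_{j\le N}h_jh_j^\top=BSB^\top+ZYZ^\top,\qquad Z=[\,BX^\top G,\ C\,],\qquad Y=\begin{pmatrix}0&I\\I&G^\top G\end{pmatrix}.$$
So the head adds to token $i$ the vector
$$(W_VBSB^\top AB)\,x_i+(W_VBSB^\top AC)\,g_i+(W_VZ)\,(YZ^\top Ah_i).$$

- The first matrix is added to $B$. Its terms have at most $3a+1$ factors $S$.
- The second matrix is computed from $C$ in $2a+1$ rounds.
- Computing $Z$ takes $a+1$ rounds, and computing $B^\top A^\top Z$ takes $a$ more. Right queries then give $YZ^\top Ah_i$.

Append the last two summands to $Cg_i$. The number of heads is bounded, so the number of columns of $C$ grows by a bounded factor and the number of terms in $B$ stays bounded.

In both cases the layer uses $2a+1$ rounds and $o(d)$ queries, as required.

**Upper bound.** Run (10) with the all-ones profile of length $k$. Its output is a deterministic linear combination of the vectors $S^{j-1}X^\top y$ for $1\le j\le k$, and its risk tends to $F^{\circ k}(1)$. It therefore suffices to compute the scalars
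$$\psi_j(i)=\langle x_i,S^{j-1}X^\top y\rangle,\qquad1\le j\le k .$$
Put $\psi_0(i)=y_i$ for $i\le N$. On the demonstrations, $\psi_j=(XX^\top)^jy$.

Suppose that after $l$ layers each token stores $S^jx_i$ for $j\le a_l$ and $\psi_j(i)$ for $j\le k_l$. For each $0\le s\le2a_l$, use one head with key $S^{\lfloor s/2\rfloor}x$ and query $S^{\lceil s/2\rceil}x$.

With the rank-one value $\psi_{k_l}$, this head outputs $\psi_{k_l+s+1}(i)$. If $l+1\in J$, let its value also carry $S^{a_l}x$, which outputs $S^{a_l+s+1}x_i$. Write all outputs to fresh coordinates. The assumption then holds for $l+1$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The state of (2) after $l$ layers is the nondecreasing function $\phi(s)=m(t_l-s)$ on $[0,1)$. A layer with fraction $\delta$ replaces it by the function equal to $F(\int\phi)$ on $[0,\delta)$ and to $\phi(s-\delta)$ on $[\delta,1)$.

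Call $\phi'$ *better* than $\phi$ if $\int_0^s\phi'\le\int_0^s\phi$ for all $s\le1$, with strict inequality at $s=1$. Every layer preserves this relation, because $F$ is strictly increasing.

Consider the first entry $1$ that follows an entry below $1$. It is preceded by a run of entries below $1$, and that run starts from a constant state $c$. Let $\phi$ be the state during this run. If we move the entry $1$ in front of the run, the run starts from the constant $F(c)$ instead. Call its state $\phi'$.

We claim that $\phi'\le F\circ\phi$ throughout the run. This holds at the start. If it holds at some step, Jensen's inequality gives $\int\phi'\le F(\int\phi)$. The newly inserted values then satisfy $F(\int\phi')\le F(F(\int\phi))$, which proves the claim at the next step.

At the end of the run $\phi$ is not constant, because the last fraction is below $1$ and the $m_l$ decrease strictly. Strict concavity gives $\int\phi'<F(\int\phi)$. Since $\phi'$ is nondecreasing, it is better than the constant $F(\int\phi)$. That constant is the state reached in the original order, so the move strictly lowers $e(\delta)$. Repeat until all entries $1$ are in front. ∎

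*Proof of Corollary 2.* Equation (3) is a Volterra equation with a Lipschitz nonlinearity that preserves $[0,1]$. Picard iteration gives its unique solution.

(a) For a profile $\delta$, put $\bar e(t)=\int_{t-1}^tm$ on $[0,t_L]$. This function is nonincreasing and $1$-Lipschitz. For $t>0$ it satisfies $|m(t)-F(\bar e(t))|\le\max_l\delta_l/\alpha$. By Grönwall's inequality, $\bar e\to\mathcal E$ uniformly on bounded intervals as $\max_l\delta_l\to0$. In particular $\mathcal E$ is nonincreasing.

Apply Theorem 1(b) with $\delta_l=T/(L+1)$, and let $L$ grow slowly enough with $d$. The key ranks sum to at most $Td$, the side rank is $o(d)$, and the risk tends to $\mathcal E(T)$.

Conversely, every profile has $e_l\ge\mathcal E(t_l)$. Indeed, if this holds for all indices below $l$, then for $j\le l$ and $t\in(t_{j-1},t_j]$,
$$m(t)=F(e_{j-1})\ge F(\mathcal E(t_{j-1}))\ge F(\mathcal E(t)).$$
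Comparing (2) with (3) gives the claim for $l$. Now delete any layers with zero keys, and apply Theorem 1(a) with $\delta_l=\min\{r_l/d,1\}$. Since $t_L\le T$, the limiting risk is at least $\mathcal E(T)$.

(b) If $e_*>0$, strict concavity and $F(0)\ge0$ give $q<1$. If $e_*=0$, then $\sigma=0$ and $q=1/\alpha<1$.

Put $x(T)=\mathcal E(T)-e_*$. By (3), $x$ cannot have a first zero, so $x>0$. Concavity gives $x(T)\le q\int_{T-1}^Tx$ for $T\ge1$. The function $Ce^{-\lambda T}$ satisfies this relation with equality. Choose $C$ so that it exceeds $x$ on $[0,1]$. The two functions then have no first meeting point, so $x(T)<Ce^{-\lambda T}$ for all $T$.

For any $q'\in(0,q)$ we eventually have $x(T)\ge q'\int_{T-1}^Tx$, because $x\to0$. The same comparison gives $x(T)\ge ce^{-\lambda'T}$, where $\lambda'\to\lambda$ as $q'\to q$. This proves the first rate.

The second rate holds because $F^{\circ T}(1)$ decreases to $e_*$ and the ratio of successive gaps tends to $q$.

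Finally, $1/q=\int_0^1e^{\lambda s}\,ds$ lies strictly between $e^{\lambda/2}$ and $e^\lambda$. Its logarithm is $\lambda/2+O(\lambda^2)$ as $\lambda\to0$. This gives both claims about $\lambda/\log(1/q)$. ∎
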